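\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\CP}{\mathcal{C}_P}
\newcommand{\ts}{\theta^\star}
\newcommand{\bX}{\bar X}

\title{Drift estimation for rough processes when the noise and the Hurst index vanish together: renormalization and loss of information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the drift of a stochastic Volterra equation with kernel $cu^{\alpha-1/2}$ and noise level $\ve$, when $\ve$ and $\alpha$ both tend to zero. If $\ve^2/\alpha$ has a positive limit, the drift is renormalized by a nonlinear heat flow and the trajectory fitting estimator is in general inconsistent. We construct estimators that remain asymptotically normal at rate $\ve^{-1}$. The same flow governs the Fisher information of $n$ equidistant observations. Outside a degenerate case, they are as informative as the whole path if and only if $\alpha\log n\to\infty$. For additive noise we prove local asymptotic normality, with an explicit information matrix, in all sampling regimes with $n\ve^2\to\infty$. For state dependent noise and subexponential $n$ we prove it under an explicit Lipschitz condition. In the subexponential regime one of our estimators is efficient.
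\end{abstract}

\section{Introduction}

Stochastic Volterra equations \cite{BM} with the fractional kernel
\[
K(u)=\frac{u^{\alpha-1/2}}{\Gamma(\alpha+1/2)}\mathbf 1_{u>0}
\]
are the standard models of rough volatility \cite{ALP}. The Hurst index $\alpha$ found in data is small: about $0.1$ in \cite{GJR}, and smaller still in \cite{FTW}. Optimal rates are known for the estimation of $\alpha$ \cite{CHLRS}. Much less is known about the drift.

Gloter and Yoshida consider the equation
\begin{equation}\label{eq:X}
X_t=x_0+\int_0^tK(t-s)b(X_s,\ts)\,ds+\ve\int_0^tK(t-s)a(X_s)\,dB_s
\end{equation}
as $\ve\to0$, extending the small noise theory of diffusions \cite{Kut,Lar,SU}. In \cite{GY1} they fit the solution of the noiseless equation to the observed path, and prove that this trajectory fitting estimator (TFE) is asymptotically normal at rate $\ve^{-1}$. In \cite{GY2} they reach the efficiency of a continuous record from a number of observations that is polynomial in $\ve^{-1}$. In both papers $\alpha$ is fixed. A preliminary rate in \cite{GY1} degenerates as $\alpha\to0$, and the simulations there are worse for $\alpha=0.1$ than for $\alpha=0.3$. We ask what remains of the theory when $\alpha$ is small.

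On the time interval $[0,1]$, the variance of the noise term in \eqref{eq:X} has order
\[
v_\ve=\ve^2\int_0^1K(u)^2du=\frac{\ve^2}{2\alpha\,\Gamma(\alpha+1/2)^2}.
\]
For $\ve=1/2$ and $\alpha=0.1$, one of the cases simulated in \cite{GY1}, this is $0.56$. We therefore let $\ve,\alpha\to0$ with $v_\ve\to v\in[0,\infty)$. The answers are expressed through the equations
\begin{equation}\label{eq:flow}
\partial_qA_q=\tfrac12A_q:D^2A_q,\quad A_0=aa^*,\qquad\quad
\partial_qb_q=\tfrac12A_q:D^2b_q,\quad b_0=b .
\end{equation}

We first prove an expansion of $X$ that is uniform in $\alpha$ (Theorem \ref{th:exp}). Its leading term solves the noiseless equation with $b_{v_\ve}$ in place of $b$. As a consequence, the TFE is in general consistent only if $\ve^2/\alpha\to0$, and has a centred normal limit only if $\ve/\alpha\to0$. Fitting the renormalized trajectory removes both restrictions (Theorem \ref{th:clt}).

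Our main result, Theorem \ref{th:lan}, concerns the information in $n$ equidistant observations when $v>0$. It is obtained by running \eqref{eq:flow} up to $w=\lim v_\ve n^{-2\alpha}$ and inserting $(A_w,b_w)$ in the usual formula:
\begin{equation}\label{eq:I}
I(w)=\int_0^1P_{w,v}\big[\dot b_w^*A_w^{-1}\dot b_w\big](m_t)\,dt .
\end{equation}
Here the dot is the derivative in $\theta$ at $\ts$, $m$ is the limiting trajectory, and $P_{w,v}$ is the propagator of the second equation in \eqref{eq:flow}. The whole path carries the information $I(0)$. Outside a degenerate case, a sample carries as much if and only if $\alpha\log n\to\infty$ (Corollary \ref{cor:iff}). Thus no polynomial sampling condition can give the efficiency of a continuous record uniformly in $\alpha$. Polynomial sample sizes correspond to $w=v$, and we construct an estimator with asymptotic variance $I(v)^{-1}$.

For constant $a$ we prove that \eqref{eq:I} is the exact information for every $w\in[0,v]$. For state dependent $a$, we prove this for $w=0$, and for $w=v$ if $v\operatorname{Lip}(a)^2<1$. For intermediate $w$ with $w\operatorname{Lip}(a)^2<1$ we prove only that it is an upper bound. None of the other results restricts the size of $v$ or of $\operatorname{Lip}(a)$.

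The limit $\alpha\to0$ has been studied for Gaussian processes \cite{NR}. For linear $a$ it is related to marginally relevant pinning models \cite{CSZ,WY}. The closest nonlinear results concern the two-dimensional stochastic heat equation with attenuated noise. The first equation in \eqref{eq:flow} was found in that setting by Dunlap and Gu \cite{DGu} and developed by Dunlap and Graham \cite{DG1}, and the Gaussian fluctuations are due to \cite{Tao,DG2}. Theorem \ref{th:exp} is a Volterra counterpart of these results, with a drift, and uses the same forward martingale. Its proof is different. We apply It\^o's formula along a smooth solution of \eqref{eq:flow}, which requires more of $a$ but gives the error $\ve^2\log(1/\ve)$, small enough for statistics. For the information bound we use a coupling by change of measure, in the spirit of \cite{ATW,Ham}, designed to leave all the observations unchanged. The general theory of information loss in locally normal experiments is in \cite{LY}. We know of no earlier statistical result in the regime $v>0$.

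Section \ref{S:model} sets out the model. Section \ref{S:exp} contains the expansion, Section \ref{S:est} the estimators, and Section \ref{S:lan} the results on information. Two examples are computed in Section \ref{S:ex}, and equation \eqref{eq:flow} is solved in the Appendix.

\section{Model and assumptions}\label{S:model}

Let $B$ be a $d$-dimensional Brownian motion on a space $(\Omega,(\F_t),\P)$ with the usual conditions, and write $\E_s=\E[\,\cdot\mid\F_s]$. The set $\Theta\subset\R^{d_\Theta}$ is compact and convex, and $\ts$ is an interior point. We take $\ve\in(0,1/2]$ and $\alpha\in(0,1/4]$ such that $v_\ve\le\bar v$, where $\bar v$ is an arbitrary fixed number. Only $\ts$ is unknown.

\medskip\noindent\textbf{A1.} The function $a:\R^d\to\R^{d\times d}$ is smooth, bounded together with its derivatives, and $aa^*\ge c_0\mathrm{Id}$ for some $c_0>0$. The function $b:\R^d\times\Theta\to\R^d$ is smooth, and each of its partial derivatives that involves at least one differentiation in $x$ is bounded.
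\medskip

Under A1, equation \eqref{eq:X} has a unique solution on $[0,1]$, which is continuous and has moments of all orders \cite{Wang}. We observe the \emph{sample} $(X_{ih})_{1\le i\le n}$, where $h=1/n$. Let $t^+$ be the smallest point of $h\mathbb Z$ not less than $t$, and put $X^n_t=X_{t^+}$. The value $n=\infty$ stands for continuous observation, with $h=0$ and $X^n=X$.

\medskip\noindent\textbf{A2.} As $\ve\to0$, we have $\alpha\to0$, $v_\ve\to v$ and $n\ve^2\to\infty$.
\medskip

Constants $c$ never depend on $\ve,\alpha,n$ or on time variables. We write $Y=\OO(r)$ if $\|Y\|_p\le c_pr$ for every $p<\infty$, where $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. Norms in time are written $\|\cdot\|_{L^p}$. The class $\CP$ consists of the smooth functions on $\R^d$ whose derivatives of all orders have polynomial growth. The operator $A:D^2=\sum A_{ij}\partial_i\partial_j$ acts entry by entry. We set
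\[
\eta=\ve^2\log(1/\ve),\qquad V(u)=\ve^2\int_0^uK^2=v_\ve u^{2\alpha},\qquad M_t=\int_0^ta(X_s)\,dB_s .
\]
The kernel $L(u)=u^{-\alpha-1/2}\mathbf 1_{u>0}/\Gamma(1/2-\alpha)$ satisfies $L\star K=1$, where $\star$ is convolution on $[0,\infty)$. On $(0,1]$,
\begin{equation}\label{eq:K}
K(u)\le u^{-1/2},\qquad |K'(u)|\le u^{-3/2},\qquad L(u)\le u^{-3/4}.
\end{equation}
We often use the singular Gronwall inequality \cite[Corollary 2]{YGD}: if $y\ge0$ is bounded and $y(t)\le r+c\int_0^t(t-s)^{-1/2}y(s)ds$ on $[0,1]$, then $y\le c'r$. Since $a$ is bounded and $V\le\bar v$ on $[0,1]$, it gives $X_t=\OO(1)$.

The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:flow}
Assume A1. The first equation in \eqref{eq:flow} has a unique solution on $[0,\bar v]\times\R^d$ that is bounded together with all its derivatives and satisfies $A_q\ge c_0\mathrm{Id}$. There are Markov kernels $P_{w,q}$, $0\le w\le q\le\bar v$, with full support if $w<q$, such that $P_{w',q}=P_{w,q}P_{w',w}$ and, for $f\in\CP$,
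\[
\partial_qP_{w,q}f=\tfrac12A_q:D^2P_{w,q}f,\qquad P_{w,w}f=f .
\]
The function $\partial_wP_{w,q}f$ and all derivatives of $P_{w,q}f$ in $(q,x)$ have polynomial growth, uniformly in $(w,q)$. If $\nabla f$ is bounded, so is $\nabla P_{w,q}f$, uniformly in $(w,q)$. Finally $P_{w,q}A_w=A_q$.
\end{lemma}

Put $P_q=P_{0,q}$ and $b_q(\cdot,\theta)=P_qb(\cdot,\theta)$. The \emph{renormalized trajectory} is defined by
\[
\bX^q_t(\theta)=x_0+\int_0^tK(t-s)\,b_q(\bX^q_s(\theta),\theta)\,ds .
\]
Let $m^q_t(\theta)$ solve the same equation with the kernel $K_0(u)=(\pi u)^{-1/2}$. The derivatives of $\bX^q(\theta)$ in $(q,\theta)$ solve the linear equations obtained by differentiation \cite[Lemma 6.1]{GY1}. By \eqref{eq:K} and Gronwall's inequality, $\bX^q(\theta)$ and these derivatives are bounded and $1/2$-H\"older in $t$, uniformly in $\alpha$. Since $\|K-K_0\|_{L^1[0,1]}\to0$, they converge as $\alpha\to0$ to $m^q(\theta)$ and its derivatives, uniformly in $(t,q,\theta)$. We abbreviate
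\[
\bX=\bX^{v_\ve}(\ts),\quad m=m^v(\ts),\quad \dot m=\nabla_\theta m^v(\ts),\quad \dot b_q=\nabla_\theta b_q(\cdot,\ts),
\]
and write $b(x)$ for $b(x,\ts)$. The estimators are
\[
\hat\theta^{\,q}\in\operatorname*{arg\,min}_{\theta\in\Theta}\int_0^1|X^n_t-\bX^q_t(\theta)|^2dt .
\]
The TFE of \cite{GY1} is $\hat\theta^{\,0}$. We call $\hat\theta=\hat\theta^{\,v_\ve}$ the renormalized TFE. The following identifiability condition is needed only for the estimators.

\medskip\noindent\textbf{A3.} We have $m^v(\theta)\ne m$ for $\theta\ne\ts$, and $I(v)$ is invertible.
\medskip

It implies that $\mathcal J=\int_0^1\dot m_t^*\dot m_t\,dt$ is invertible. Indeed, $\dot mu=0$ gives $K_0\star(\dot b_v(m)u)=0$, and hence $\dot b_v(m)u=0$.

\begin{lemma}\label{lem:mono}
Assume A1. The matrix $I(w)$ of \eqref{eq:I} is nonincreasing in $w\in[0,v]$. For $w>0$, we have $u^*I(w)u=u^*I(0)u$ if and only if the function $A_0^{-1}\dot b_0u$ is constant on $\R^d$.
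\end{lemma}
\begin{proof}
Let $w'<w$ and $G_q=A_q^{-1}\dot b_q$. Draw $t$ uniformly in $[0,1]$, then $\zeta$ from $P_{w,v}(m_t,\cdot)$, then $\zeta'$ from $P_{w',w}(\zeta,\cdot)$. Given $\zeta$, the means of $\dot b_{w'}(\zeta')$ and $A_{w'}(\zeta')$ are $\dot b_w(\zeta)$ and $A_w(\zeta)$. Expanding the square gives
\[
\E\big|A_{w'}^{1/2}(\zeta')\big(G_{w'}(\zeta')-G_w(\zeta)\big)u\big|^2=u^*\big(I(w')-I(w)\big)u .
\]
If this vanishes for $w'=0$, then $G_0u$ is constant because $P_w(\zeta,\cdot)$ has full support. Conversely, $\dot b_0u=A_0z$ with $z$ constant gives $\dot b_wu=A_wz$, and the left side vanishes.
\end{proof}

\section{Expansion of the process}\label{S:exp}

For $f\in\CP$ write $\bar f=P_{v_\ve}f$. Define $U$, and $\mathcal R\phi$ for a bounded $\phi:[0,1]\to\R^d$, by the linear equations
\begin{align*}
U_t&=\int_0^tK(t-s)\big(\nabla\bar b(\bX_s)U_s\,ds+dM_s\big),\\
(\mathcal R\phi)_s&=\int_s^1K(t-s)\big(\phi_t+\nabla\bar b(\bX_t)^*(\mathcal R\phi)_t\big)dt .
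\end{align*}
Define $\mathcal R_0$ in the same way from $K_0$ and $\nabla b_v(m_t)$. As operators on bounded functions, the $\mathcal R$ are uniformly bounded, and under A2 they converge to $\mathcal R_0$. Fubini's theorem gives
\begin{equation}\label{eq:dual}
\int_0^1\phi_t^*U_t\,dt=\int_0^1(\mathcal R\phi)_s^*\,dM_s=\OO(\|\phi\|_{L^\infty}).
\end{equation}

\begin{theorem}\label{th:exp}
Assume A1.
\begin{enumerate}
\item For all $t\in[0,1]$, $X_t=\bX_t+\ve U_t+\OO(\eta)$.
\item For $f\in\CP$, uniformly over deterministic $\phi$ with $|\phi|\le1$,
\[
\int_0^1\phi_tf(X^n_t)\,dt=\int_0^1\phi_t\big(\bar f(\bX_t)+\ve\nabla\bar f(\bX_t)U_t\big)dt+\OO(\eta+h^{1/2}).
\]
\item Under A2, for deterministic $g\in L^2[0,1]$, the integral $\int_0^1g^*dM$ converges in law to $N\big(0,\int_0^1g_t^*A_v(m_t)g_t\,dt\big)$.
\end{enumerate}
\end{theorem}

When $v>0$, the term $\ve U_t$ is of order one at each fixed time, and only its time averages are of order $\ve$. The proof is given at the end of the section, after three lemmas.

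The first lemma will also be used after changes of probability. It is therefore stated for any continuous adapted process such that
\begin{equation}\label{eq:adm}
X_t=x_0+\int_0^tK(t-s)\,dZ_s,\qquad dZ_s=\beta_s\,ds+\ve a(X_s)\,dB_s,
\end{equation}
where $\beta$ is progressive and $\beta_s=\OO(1)$. For deterministic $k$, the inequalities of Minkowski and Burkholder give
\begin{equation}\label{eq:basic}
\int k\,dZ=\OO\big(\|k\|_{L^1}+\ve\|k\|_{L^2}\big).
\end{equation}
In particular the forward process $\xi_s(t)=x_0+\int_0^sK(t-r)\,dZ_r$, $s\le t$, is $\OO(1)$. Note that $\xi_t(t)=X_t$ and $Z=L\star(X-x_0)$.

\begin{lemma}\label{lem:key}
Assume A1 and \eqref{eq:adm}. For $f\in\CP$ and $0\le s\le s'\le t\le1$,
\[
\E_sf(\xi_{s'}(t))=P_{V(t-s'),V(t-s)}f(\xi_s(t))+\OO\big(\eta+(t-s)^{1/2}\big).
\]
\end{lemma}
\begin{proof}
Let $e_f$ be the error to be bounded. We compare it with the particular errors
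\[
e(s,t)=\E_sA_0(X_t)-A_{V(t-s)}(\xi_s(t))
\]
over shorter intervals. Put $F_q=P_{V(t-s'),q}f$. It\^o's formula for $r\mapsto F_{V(t-r)}(\xi_r(t))$ on $[s,s']$ gives
\begin{equation}\label{eq:ito}
e_f=\frac12\int_s^{s'}\ve^2K(t-r)^2\,\E_sJ_r\,dr+\OO\big((t-s)^{1/2}\big),
\end{equation}
where the last term comes from $\beta$ and
\[
J_r=\big(A_0(X_r)-A_q(\xi_r(t))\big):D^2F_q(\xi_r(t)),\qquad q=V(t-r).
\]
Write $z=t-r$. Since $J_r=\OO(1)$, the values $z>(t-s)/2$ contribute $\OO(\ve^2)$ to \eqref{eq:ito}. Fix $r$ with $z\le(t-s)/2$, and set $r'=r-\ve^2z\ge s$. For $u\le r'$ put
\[
y_u=\xi_u(t),\qquad \omega_u=\xi_u(t)-\xi_u(r),\qquad k(u)=K(r-u)-K(t-u).
\]
We have $0\le k(u)\le\min\{(r-u)^{-1/2},z(r-u)^{-3/2}\}$ and $\int_0^rk\le2z^{1/2}$. Hence \eqref{eq:K} and \eqref{eq:basic} give
\begin{equation}\label{eq:three}
\begin{gathered}
\xi_r(t)-y_{r'}=\OO(\ve^2),\qquad 0\le q-V(r-r')\le2\eta,\\
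\omega_u=\OO\Big(\eta^{1/2}\frac z{t-u}+z^{1/2}\Big).
\end{gathered}
\end{equation}
Replace $\xi_r(t)$ by $y_{r'}$ in $J_r$ and condition on $\F_{r'}$. By definition,
\[
\E_{r'}A_0(X_r)=e(r',r)+A_{V(r-r')}(y_{r'}-\omega_{r'}).
\]
Taylor's formula and \eqref{eq:three} then yield
\begin{equation}\label{eq:J}
\E_{r'}J_r=e(r',r):D^2F_q(y_{r'})+H(y_{r'})\cdot\omega_{r'}+\OO(\eta+z),
\end{equation}
where the functions $H_j=-\partial_jA_q:D^2F_q$ belong to $\CP$ with uniform bounds.

To estimate the middle term, apply It\^o's formula to $u\mapsto H(y_u)\cdot\omega_u$ on $[s,r']$. The density of its finite variation part has $L^p(\Omega)$ norm at most
\[
c\big(\ve^2K(t-u)^2+K(t-u)\big)\Big(\frac z{t-u}+z^{1/2}\Big)+c\big(\ve^2K(t-u)+1\big)k(u).
\]
Since $t-u\ge z$, the integral of this bound is at most $c(\ve^2+z^{1/2})$. Adding the initial value,
\[
\E_s[H(y_{r'})\cdot\omega_{r'}]=\OO\big(\ve^2+z^{1/2}+z/(t-s)\big).
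\]
The measure $dV(z)=\ve^2K(z)^2dz$ has mass at most $\bar v$ and density at most $\ve^2/z$. So \eqref{eq:ito} and \eqref{eq:J} give
\begin{equation}\label{eq:rec}
\|e_f\|_p\le c\big(\eta+(t-s)^{1/2}\big)+\int\big\|e(r',r):D^2F_q(y_{r'})\big\|_p\,dV(z),
\end{equation}
the integral being over $t-s'\le z\le(t-s)/2$.

Let $\mathfrak e_p(z)=\sup_{t-s\le z}\|e(s,t)\|_p$, a bounded nondecreasing function. Take $s'=t$ and let $f$ be an entry of $A_0$. Then $F_q$ is an entry of $A_q$, so $D^2F_q$ is bounded, and \eqref{eq:rec} gives
\[
\mathfrak e_p(z)\le c(\eta+z^{1/2})+c\int_0^z\mathfrak e_p\,dV .
\]
The ordinary Gronwall inequality yields $\mathfrak e_p(z)\le c\,e^{c\bar v}(\eta+z^{1/2})$. For general $f$ and $s'$, the integrand in \eqref{eq:rec} is at most $c\,\mathfrak e_{2p}(z)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\delta>0$ and $p\ge2$. Let $\nu$ be a measurable process with $\nu_t=0$ for $t<\delta$. For $t\ge\delta$, suppose that $\nu_t$ is $\F_{t+\delta}$-measurable, $\E_{t-\delta}\nu_t=0$ and $\|\nu_t\|_p\le1$. Then, for deterministic $\phi$,
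\[
\Big\|\int_0^1\phi_t\nu_t\,dt\Big\|_p\le c\,\delta^{1/2}\|\phi\|_{L^2},\qquad
\Big\|\int_0^1\phi_t\nu_{t^+}dt\Big\|_p\le c(\delta+h)^{1/2}\|\phi\|_{L^\infty}.
\]
\end{lemma}
\begin{proof}
Both integrals have the form $\int\nu\,d\mu$ for a signed measure $\mu$. Let $I_k=(k\delta,(k+1)\delta]$. Along each residue class of $k$ modulo $3$, the variables $\int_{I_k}\nu\,d\mu$ are martingale differences. Burkholder's inequality bounds the norm by $c(\sum_k|\mu|(I_k)^2)^{1/2}$, which gives both claims.
\end{proof}

\begin{lemma}\label{lem:T}
Let $(T\phi)_r=\int_0^1\big(K(t^+-r)-K(t-r)\big)\phi_t\,dt$ for $r\in[0,1]$. Then
\[
\|T\phi\|_{L^1}+\ve\|T\phi\|_{L^2}\le c\,h^{1/2}\|\phi\|_{L^2}.
\]
Consequently $\int_0^1\phi_t(X^n_t-X_t)\,dt=\int_0^1T\phi\,dZ=\OO(h^{1/2}\|\phi\|_{L^2})$.
\end{lemma}
\begin{proof}
If $r$ and $t$ lie in different cells of the grid, the kernel of $T$ is bounded in modulus by $(K(t-r)-K(t-r+h))\mathbf 1_{r<t}$. This is a convolution kernel of mass at most $2h^{1/2}$. For fixed $t$, the restriction of the kernel to the cell of $t$ has $L^1(dr)$ norm at most $4h^{1/2}$ and $L^2(dr)$ norm at most $2V(h)^{1/2}/\ve$. This second part of $T$ is block diagonal, and each block has Hilbert--Schmidt norm at most $c\,h^{1/2}/\ve$.
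\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exp}]
Let $\delta=\ve^4$, so that $v_\ve-V(\delta)\le4\eta$. For $t\ge\delta$ put $\zeta_t=\xi_{t-\delta}(t)-\bX_t$. By Lemma \ref{lem:key},
\begin{equation}\label{eq:cond}
\E_{t-\delta}f(X_t)=\bar f(\bX_t+\zeta_t)+\OO(\eta).
\end{equation}
We have
\[
\zeta_t=\int_0^{t-\delta}K(t-s)\big(b(X_s)-\bar b(\bX_s)\big)ds+\ve\int_0^{t-\delta}K(t-s)\,dM_s+\OO(\ve^2).
\]
The stochastic integral, with its factor $\ve$, is $\OO(\eta^{1/2})$. In the first integral the times $s<\delta$ contribute $\OO(\ve^2)$. For $s\ge\delta$ we may replace $b(X_s)$ by $\E_{s-\delta}b(X_s)$ at cost $\OO(\eta)$, by Lemma \ref{lem:block}. Since $\bar b$ is Lipschitz, \eqref{eq:cond} and Gronwall's inequality give
\begin{equation}\label{eq:zeta}
\zeta_t=\OO(\eta^{1/2}).
\end{equation}
Now expand \eqref{eq:cond} to first order, and use $\zeta_t=\E_{t-\delta}X_t-\bX_t+\OO(\ve^2)$. We obtain
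\begin{equation}\label{eq:dec}
f(X_t)=\bar f(\bX_t)+\nabla\bar f(\bX_t)(X_t-\bX_t)+\nu_t+\OO(\eta+\mathbf 1_{t<\delta}).
\end{equation}
Here $\nu_t=0$ for $t<\delta$, and otherwise $\nu_t$ is the variable $f(X_t)-\nabla\bar f(\bX_t)X_t$ minus its conditional mean given $\F_{t-\delta}$.

By Lemma \ref{lem:block} on $[0,t-\delta]$ and the trivial bound on $[t-\delta,t]$, we have $(K\star\nu)_t=\OO(\eta)$. Taking $f=b$, the remainder $R=X-\bX-\ve U$ therefore satisfies $R=K\star(\nabla\bar b(\bX)R)+\OO(\eta)$. Gronwall's inequality proves 1.

For 2, integrate \eqref{eq:dec}, taken at time $t^+$, against $\phi_t$. The term $\nu$ contributes $\OO(\ve^2+h^{1/2})$. We may replace $\bX_{t^+}$ by $\bX_t$, and then $X^n$ by $X$, at cost $\OO(h^{1/2})$, by H\"older continuity and Lemma \ref{lem:T}. It remains to use 1.

By 2 and \eqref{eq:dual}, under A2 we have
\begin{equation}\label{eq:lln}
\int_0^1\phi_tf(X^n_t)\,dt\xrightarrow{\ \P\ }\int_0^1\phi_tP_vf(m_t)\,dt ,
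\end{equation}
and the same holds with $X$ in place of $X^n$. For bounded $g$, the choice $f=A_0$ identifies the limit of the bracket of $\int g^*dM$, and the martingale central limit theorem gives 3. A general $g$ is approximated in $L^2$, using that $a$ is bounded.
\end{proof}

\section{Consistency and asymptotic normality}\label{S:est}

\begin{proposition}\label{prop:cons}
Assume A1 and A2. The distance from $\hat\theta^{\,0}$ to the set of minimizers of $\theta\mapsto\|m-m^0(\theta)\|_{L^2}$ tends to zero in probability. In particular the TFE is inconsistent if
\[
\int_0^1\nabla_\theta m^0_t(\ts)^*\big(m_t-m^0_t(\ts)\big)dt\ne0 .
\]
If A3 holds, the renormalized TFE $\hat\theta$ is consistent.
\end{proposition}
\begin{proof}
Let $q\in\{0,v_\ve\}$ and $S(\theta)=\int_0^1\bX^q_t(\theta)^*(X^n_t-\bX_t)\,dt$. Up to a term free of $\theta$, the contrast equals $\|\bX-\bX^q(\theta)\|_{L^2}^2-2S(\theta)$. The kernels $P_q$ preserve affine functions. By Theorem \ref{th:exp} with $f(x)=x$, by \eqref{eq:dual}, and since $h=o(\ve^2)$, the function $S$ and its derivatives are $\OO(\ve)$ at each $\theta$. As in \cite{GY1}, the Sobolev embedding on $\Theta$ turns this into
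\begin{equation}\label{eq:S}
\sup_\theta\big(|S(\theta)|+|\nabla S(\theta)|+|D^2S(\theta)|\big)=\OO(\ve).
\end{equation}
The two recentred contrasts thus converge uniformly, in probability, to $\|m-m^0(\theta)\|^2_{L^2}$ and $\|m-m^v(\theta)\|^2_{L^2}$. The claims follow by compactness.
\end{proof}

When $v=0$ we define the bias vector $\kappa=\mathcal J^{-1}\int_0^1\dot m_t^*y_t\,dt$, where $y=\partial_qm^q(\ts)|_{q=0}$ is the solution of
\[
y=K_0\star\big(\nabla b(m)y+\tfrac12(aa^*:D^2b)(m)\big).
\]

\begin{theorem}\label{th:clt}
Assume A1--A3. Then $\ve^{-1}(\hat\theta-\ts)$ converges in law to $N(0,\mathcal J^{-1}\Sigma\mathcal J^{-1})$, where
\[
\Sigma=\int_0^1(\mathcal R_0\dot m)_t^*\,A_v(m_t)\,(\mathcal R_0\dot m)_t\,dt .
\]
If $v=0$, then $\hat\theta^{\,0}=\hat\theta+v_\ve\kappa+o_\P(\ve+v_\ve)$. If moreover $\kappa\ne0$, then $\ve^{-1}(\hat\theta^{\,0}-\ts)$ has a centred normal limit if and only if $\ve/\alpha\to0$.
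\end{theorem}
\begin{proof}
Let $q=v_\ve$, or let $q=0$ and $v=0$. In both cases $\theta'=\hat\theta^{\,q}$ is consistent. With probability tending to one it is interior, and then
\[
0=\nabla S(\theta')^*+\int_0^1\nabla_\theta\bX^q_t(\theta')^*\big(\bX_t-\bX^q_t(\theta')\big)dt .
\]
By \eqref{eq:S}, Theorem \ref{th:exp} and \eqref{eq:dual}, the first term is $\ve\int(\mathcal R_0\dot m)^*dM+o_\P(\ve)$. Uniformly in $t$,
\[
\bX^q(\theta')-\bX^q(\ts)=(\dot m+o_\P(1))(\theta'-\ts).
\]
The difference $\bX-\bX^q(\ts)$ is zero in the first case and $v_\ve(y+o(1))$ in the second. Solving for $\theta'-\ts$ and using part 3 of Theorem \ref{th:exp} gives the first two statements. The last follows from $v_\ve/\ve\sim\ve/(2\pi\alpha)$.
\end{proof}

We now improve $\hat\theta$ by one scoring step. As in \cite{GY2}, the idea is to invert the kernel. Here the inversion is moved onto test functions. For $e$ absolutely continuous with $e'\in L^2$ and $e(1)=0$, put
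\[
(\mathcal De)_t=-\int_t^1L(s-t)e'(s)\,ds .
\]
Since $L\star K=1$,
\begin{equation}\label{eq:D}
e(r)=\int_r^1K(t-r)(\mathcal De)_t\,dt,\qquad \int_0^1e\,dZ=\int_0^1(\mathcal De)_t(X_t-x_0)\,dt .
\end{equation}
Let $e_k(t)=\sqrt2\sin(\pi kt)$ and $g_t(\theta)=(A_v^{-1}\nabla_\theta b_v)(m^v_t(\theta),\theta)$. Set
\begin{gather*}
C_k(\theta)=\int_0^1e_k(t)g_t(\theta)\,dt,\\
R_k(\theta)=\int_0^1\big[(\mathcal De_k)_t(X^n_t-x_0)-e_k(t)b(X^n_t,\theta)\big]dt .
\end{gather*}
Let $\hat I$ be the matrix $I(v)$ computed at $\hat\theta$ instead of $\ts$, and let $N=\lfloor\log\min(\ve^{-1},n\ve^2)\rfloor$. We define
\[
\tilde\theta=\hat\theta+\hat I^{-1}\sum_{k=1}^NC_k(\hat\theta)^*R_k(\hat\theta),
\]
with $\tilde\theta=\hat\theta$ if $\hat I$ is singular.

\begin{theorem}\label{th:eff}
Assume A1 and A2, and let $\bar\Delta=\int_0^1g_t(\ts)^*dM_t$. Then $\bar\Delta$ converges in law to $N(0,I(v))$, and
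\begin{equation}\label{eq:obs}
\bar\Delta=\ve^{-1}\sum_{k=1}^NC_k(\ts)^*R_k(\ts)+o_\P(1).
\end{equation}
If A3 holds, then $\ve^{-1}(\tilde\theta-\ts)=I(v)^{-1}\bar\Delta+o_\P(1)$.
\end{theorem}
\begin{proof}
The convergence in law is part 3 of Theorem \ref{th:exp}. We have $|\mathcal De_k|\le ck$. Compare part 2 of that theorem for $X^n$ and for $X$, and use \eqref{eq:D}. This gives
\[
R_k(\ts)=\ve\int_0^1e_k\,dM+\OO\big(k(\eta+h^{1/2})\big).
\]
The choice of $N$ ensures that $N\to\infty$ and $N^2(\eta+h^{1/2})=o(\ve)$. The partial sums $g^N(\theta)=\sum_{k\le N}C_k(\theta)e_k$ converge to $g(\theta)$ in $L^2$, and \eqref{eq:obs} follows.

Under A3 we have $\hat\theta-\ts=O_\P(\ve)$. The $C_k$ are uniformly Lipschitz, so replacing $C_k(\ts)$ by $C_k(\hat\theta)$ in \eqref{eq:obs} costs $O_\P(N\ve)=o_\P(1)$. Next,
\begin{multline*}
\sum_{k\le N}C_k(\hat\theta)^*\big(R_k(\hat\theta)-R_k(\ts)\big)\\
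=-\Big(\int_0^1g^N_t(\hat\theta)^*\dot b_0(X^n_t)\,dt\Big)(\hat\theta-\ts)+O_\P(\ve^2).
\end{multline*}
Since $g^N(\hat\theta)\to g(\ts)$ in $L^2$ in probability, \eqref{eq:lln} shows that the matrix in parentheses tends to $I(v)$. So does $\hat I$, and the terms in $\hat\theta-\ts$ cancel up to $o_\P(\ve)$.
\end{proof}

\section{Information contained in the sample}\label{S:lan}

In this section $v>0$, so that $\alpha$ is of exact order $\ve^2$. Let $\P^n_\theta$ be the law of the sample when the parameter is $\theta$. We say that likelihood ratios $\mathcal L^u$, $u\in\R^{d_\Theta}$, are \emph{locally asymptotically normal} (LAN) with information $I$ if, under $\P$,
\[
\log\mathcal L^u=u^*\Delta-\tfrac12u^*Iu+o_\P(1),\qquad \Delta\to N(0,I)\text{ in law}.
\]
We say that the sample is LAN if this holds for $d\P^n_{\ts+\ve u}/d\P^n_{\ts}$. Let $\Lambda$ be the Lipschitz constant of $a$ for the Hilbert--Schmidt norm.

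\begin{theorem}\label{th:lan}
Assume A1 and A2 with $v>0$, and suppose that $V(h)=v_\ve n^{-2\alpha}\to w\in[0,v]$.
\begin{enumerate}
\item The sample is LAN with information $I(w)$ in each of the following cases:
\begin{enumerate}
\item $w=0$, which includes continuous observation;
\item $w=v$ and $v\Lambda^2<1$;
\item $a$ is constant.
\end{enumerate}
In case (b) one can take $\Delta=\bar\Delta$. Under A3, $\tilde\theta$ is then asymptotically efficient.
\item If $w>0$ and $w\Lambda^2<1$, there are probabilities $\Q^u$ on $\Omega$ whose densities are LAN with information $I(w)$, and such that the total variation distance between $\P^n_{\ts+\ve u}$ and the law of the sample under $\Q^u$ tends to zero for each $u$. If $I(w)$ is invertible, all estimators $T_\ve$ based on the sample therefore satisfy
\[
\lim_{R\to\infty}\liminf_{\ve\to0}\sup_{|u|\le R}\E_{\ts+\ve u}\,l\big(\ve^{-1}(T_\ve-\ts)-u\big)\ge\int l\,dN(0,I(w)^{-1})
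\]
for every loss $l\ge0$ with closed, convex, symmetric sublevel sets.
\end{enumerate}
\end{theorem}

The following consequence needs no condition on $\Lambda$.

\begin{corollary}\label{cor:iff}
Assume A1 and A2 with $v>0$, and suppose that $A_0^{-1}\dot b_0$ is not constant on $\R^d$. The sample is LAN with the information $I(0)$ of the whole path if and only if $\alpha\log n\to\infty$.
\end{corollary}
\begin{proof}
Sufficiency is case (a). If $\alpha\log n$ does not tend to infinity, then $V(h)\to w>0$ along a subsequence. Choose $w'\in(0,w)$ with $w'\Lambda^2<1$, and divide each cell of the grid into $\lfloor(w/w')^{1/(2\alpha)}\rfloor$ equal parts. Part 2 applies to the finer sample, with $w'$ in place of $w$. Along the subsequence, the total variation distance between $\P^n_{\ts+\ve u}$ and $\P^n_{\ts}$ is thus asymptotically at most that between $N((u^*I(w')u)^{1/2},1)$ and $N(0,1)$. By Lemma \ref{lem:mono}, for some $u$ this is strictly less than the limit required by LAN with information $I(0)$.
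\end{proof}

The proof of Theorem \ref{th:lan} uses two lemmas.

\begin{lemma}\label{lem:gir}
Let $\psi$ be progressive with $|\ve\psi_t|\le c(1+|X_t|+|\xi_{(t-\delta)\vee0}(t)|)$ for some $\delta>0$. Then
\[
\mathcal E(\psi)=\exp\Big(\int_0^1\psi_t^*A_0^{-1}(X_t)\,dM_t-\frac12\int_0^1\psi_t^*A_0^{-1}(X_t)\psi_t\,dt\Big)
\]
has mean one. Under $\mathcal E(\psi)\cdot\P$, the process $X$ satisfies \eqref{eq:adm} with a new Brownian motion and $\beta=b(X)+\ve\psi=\OO(1)$.
\end{lemma}
\begin{proof}
Set $\psi$ to zero once $\int|\psi|^2$ reaches $k$. The resulting exponential is a density with moments of all orders. Under this density, $y(s)=\sup_{s'\le s,\,t\ge s'}\|\xi_{s'}(t)\|_p$ is bounded and satisfies $y(s)\le c+c\int_0^s(s-r)^{-1/2}y(r)\,dr$. Hence $y\le c$, independently of $k$ and $\ve$. The level $k$ is therefore reached with probability at most $c/(\ve^2k)$. Let $k\to\infty$ and use the theorems of Girsanov and Fatou.
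\end{proof}

The next lemma is the main step. It says that the sample cannot detect a drift of size $\ve$ that averages out on a time scale somewhat shorter than $h$.

\begin{lemma}\label{lem:blind}
Assume A1, A2, $V(h)\to w>0$ and $w\Lambda^2<1$. Put $\delta=h\ve^{10}$. Let $X$ satisfy \eqref{eq:adm} with $\beta_t=b(X_t,\theta)+\ve\gamma_t$, where $\theta\in\Theta$ may depend on $\ve$ and
\[
\sup_t\|\gamma_t\|_2\le c,\qquad \sup_{t\ge\delta}\|\E_{t-\delta}\gamma_t\|_2\to0 .
\]
Then the total variation distance between the law of $(X_{ih})_{i\le n}$ and $\P^n_\theta$ tends to zero.
\end{lemma}
\begin{proof}
We subtract from $X$ a process that vanishes on the grid, in such a way that the difference solves \eqref{eq:X} with parameter $\theta$, up to a negligible drift.

Since $\ve^\alpha\to1$, both $h^{2\alpha}$ and $\delta^{2\alpha}$ tend to $w/v>0$. We may suppose $\alpha\le1/8$. Write $\gamma=\gamma^0+\gamma^1$, where $\gamma^0_t=(\gamma_t-\E_{t-\delta}\gamma_t)\mathbf 1_{t\ge\delta}$ is taken in a progressive version. Then $\E\int_0^1|\gamma^1|^2\to0$. By Lemma \ref{lem:block},
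\begin{equation}\label{eq:g0}
\Big\|\int\phi\,\gamma^0dt\Big\|_2\le c\min\big\{\|\phi\|_{L^1},\ \delta^{1/2}\|\phi\|_{L^2}\big\}.
\end{equation}

\emph{Step 1: a correction that vanishes on the grid.} Fix a smooth function $\chi:\R\to[0,1]$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Let $\tau(t)$ be the distance from $t$ to $h\mathbb Z$, and set
\[
K^\flat(t,r)=K(t-r)\chi\Big(\frac{t-r}{\tau(t)}\Big),\qquad K^\sharp(t,r)=K(t-r)-K^\flat(t,r),
\]
with $K^\flat(t,\cdot)=0$ when $\tau(t)=0$. Consider the equation $Y_t=\int_0^tK^\flat(t,r)\,dD_r$, where
\begin{multline*}
dD_r=\big(b(X_r,\theta)-b(X_r-Y_r,\theta)+\ve\gamma^0_r\big)dr\\
+\ve\big(a(X_r)-a(X_r-Y_r)\big)dB_r .
\end{multline*}
For the norm $\sup_t\|Y_t\|_2$ on progressive processes, its right side is Lipschitz in $Y$ with constant at most $\Lambda V(h)^{1/2}+ch^{1/2}$. This tends to $\Lambda w^{1/2}<1$. By \eqref{eq:g0}, the term in $\gamma^0$ has norm at most $c\,\delta^{1/2}V(\tau(t))^{1/2}$ at time $t$. For small $\ve$ there is thus a solution with $\sup_t\|Y_t\|_2\le c\,\delta^{1/2}$. Inserting this bound in the equation gives
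\begin{equation}\label{eq:Y}
\|Y_t\|_2\le c\,\delta^{1/2}\tau(t)^\alpha .
\end{equation}
The process $X'=X-Y$ coincides with $X$ on the grid. With $\Phi_t=\int_0^tK^\sharp(t,r)\,dD_r$, it satisfies
\begin{equation}\label{eq:X'}
X'_t=x_0+\int_0^tK(t-r)\big[(b(X'_r,\theta)+\ve\gamma^1_r)\,dr+\ve a(X'_r)\,dB_r\big]+\Phi_t .
\end{equation}

\emph{Step 2: regularity of $\Phi$.} Put $dD=0$ after time $1$, so that $\Phi$ is defined on $[0,2]$. By \eqref{eq:g0} and \eqref{eq:Y}, $\|\Phi_t\|_2\le c\,\delta^{1/2}$. The map $t\mapsto K^\sharp(t,\cdot)$ is continuous in $L^2$, including at grid points, so $\Phi$ is continuous in $L^2(\Omega)$. Off the grid it is locally Lipschitz, with $\Phi'_t=\int\partial_tK^\sharp(t,r)\,dD_r$, and
\[
|\partial_tK^\sharp(t,r)|\le c(t-r)^{\alpha-3/2}\mathbf 1_{t-r\ge\tau/2},\qquad \tau=\tau(t).
\]
On this range $\tau(r)\le3(t-r)$. By \eqref{eq:Y}, the martingale part of $\Phi'_t$ has squared norm at most
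\[
c\,\delta\int_{\tau/2}^\infty z^{4\alpha-3}dz\le c\,\delta\,\tau^{4\alpha-2}.
\]
The part containing $b$ has norm at most $c\,\delta^{1/2}\tau^{\alpha-1/2}$. By \eqref{eq:g0}, the part containing $\gamma^0$ has norm at most
\[
c\min\{\tau^{\alpha-1/2},\delta^{1/2}\tau^{\alpha-1}\}\le c\,\delta^{1/2-\alpha}\tau^{2\alpha-1}.
\]
As $\delta^{-\alpha}$ is bounded, we conclude that $\|\Phi'_t\|_2\le c\,\delta^{1/2}\tau(t)^{2\alpha-1}$.

Multiply $\Phi_t$ by $\chi(t/2)$ and extend it by zero outside $[0,2]$. This changes neither its values on $[0,1]$ nor the form of the bounds. Integrating the derivative, separately for $z\le\tau(t)/2$ and $z>\tau(t)/2$, gives
\[
\|\Phi_{t+z}-\Phi_t\|_2\le c\,\delta^{1/2}\alpha^{-1}z\,(\tau(t)+z)^{2\alpha-1},\qquad 0<z\le h .
\]
For $z>h$ we use the bound on $\Phi$ itself. It follows that
\begin{align}
\E\int_\R\int_0^\infty\frac{|\Phi_{t+z}-\Phi_t|^2}{z^{2+2\alpha}}\,dz\,dt
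&\le\frac{c\,\delta n}{\alpha^2}\int_0^h\!\int_0^\infty\frac{(\tau+z)^{4\alpha-2}}{z^{2\alpha}}\,d\tau\,dz+\frac{c\,\delta}{h^{1+2\alpha}}\notag\\
&\le c\,\delta n\,\alpha^{-3}\le c\,\ve^4 .\label{eq:sob}
\end{align}

\emph{Step 3: $\Phi$ comes from a small drift.} By Plancherel's formula, the double integral in \eqref{eq:sob} equals $\int|\lambda|^{1+2\alpha}|\widehat\Phi(\lambda)|^2d\lambda$, up to a factor bounded above and below for $\alpha\le1/4$. On functions supported in $[0,2]$, the operator $\Phi\mapsto(L\star\Phi)'$ is the Fourier multiplier $(i\lambda)^{\alpha+1/2}$. So $L\star\Phi$ is absolutely continuous, and $\gamma^2=\ve^{-1}(L\star\Phi)'$ satisfies
\[
\E\int_0^1|\gamma^2_t|^2dt\le c\,\ve^2 .
\]
It has a progressive version, because $L\star\Phi$ is adapted. From $K\star L=1$ we get $\Phi_t=\ve(K\star\gamma^2)_t$ for almost every $t$. Both sides are continuous in $L^2(\Omega)$, so the identity holds almost surely at every $t$, and in particular on the grid.

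By \eqref{eq:X'}, $X'$ solves \eqref{eq:X} with parameter $\theta$ and with $B$ replaced by $B+\int_0^\cdot\sigma_r\,dr$, where $\sigma=a(X')^{-1}(\gamma^1+\gamma^2)$. Stop this shift when $\int|\sigma|^2$ reaches $\rho>0$. Girsanov's theorem, uniqueness for \eqref{eq:X} and Pinsker's inequality bound the distance in the statement by $\rho^{1/2}+\rho^{-1}\E\int_0^1|\sigma|^2$. Let $\ve\to0$ and then $\rho\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lan}]
Let $\G$ be the $\sigma$-field of the sample and $G_q=A_q^{-1}\dot b_q$. Put
\[
\psi^u_t=\ve^{-1}\big(b(X_t,\ts+\ve u)-b(X_t)\big)=\dot b_0(X_t)u+\OO(\ve).
\]
By Lemma \ref{lem:gir} and uniqueness in law, the likelihood ratio of the sample is $\E[\mathcal E(\psi^u)\mid\G]$. By \eqref{eq:lln} and the martingale central limit theorem, $\mathcal E(\psi^u)$ is LAN with information $I(0)$ and central variable $\Delta_0=\int G_0(X)^*dM$.

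\emph{Proof of 2.} Let $\delta=h\ve^{10}$, so that $V(\delta)\to w$, and let $\tilde X_t=\xi_{(t-\delta)\vee0}(t)$. Set
\[
\tilde\psi^u_t=A_0(X_t)G_w(\tilde X_t)u,\qquad \Q^u=\mathcal E(\tilde\psi^u)\cdot\P,\qquad \Delta_w=\int_0^1G_w(\tilde X_t)^*dM_t .
\]
Then
\[
\log\mathcal E(\tilde\psi^u)=u^*\Delta_w-\frac12u^*\Big(\int_0^1H_t\,dt\Big)u,\qquad H_t=G_w(\tilde X_t)^*A_0(X_t)G_w(\tilde X_t).
\]
Let $f=\dot b_w^*A_w^{-1}\dot b_w$. Apply Lemma \ref{lem:key} twice, and then \eqref{eq:zeta}. In $L^2(\Omega)$, uniformly in $t\ge\ve^4$,
\[
\E_{t-\delta}H_t=f(\tilde X_t)+o(1),\qquad \E_{t-\ve^4}H_t=P_{w,v}f(m_t)+o(1).
\]
By Lemma \ref{lem:block}, $\int_0^1H_t\,dt\to I(w)$ in probability. Hence $\mathcal E(\tilde\psi^u)$ is LAN with information $I(w)$.

Under $\Q^u$ the drift of $X$ is $b(X,\ts+\ve u)+\ve\gamma$, with $\gamma=\tilde\psi^u-\psi^u=\OO(1)$. Lemma \ref{lem:key}, now applied under $\Q^u$, shows that for $t\ge\delta$ the conditional mean of $\gamma_t$ given $\F_{t-\delta}$ is
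\[
\big(A_{V(\delta)}G_w-\dot b_{V(\delta)}\big)(\tilde X_t)\,u+\OO(\ve)=\OO\big(|V(\delta)-w|+\ve\big).
\]
Lemma \ref{lem:blind} now gives the statement on total variation, that is,
\begin{equation}\label{eq:tv}
\big\|\E[\mathcal E(\psi^u)\mid\G]-\E[\mathcal E(\tilde\psi^u)\mid\G]\big\|_1\to0 .
\end{equation}
For the LAN family $(\Q^u)$, the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW} gives the stated bound for the supremum, over finite sets of values of $u$, of the limit inferior of the maximal risk. By \eqref{eq:tv} it transfers to the sample for bounded $l$. The general case follows by truncation.

\emph{Reduction of 1.} Call a variable \emph{observable} if it differs from a $\G$-measurable one by $o_\P(1)$. Suppose that densities $\mathcal L^u$ are LAN with an observable central variable. They have mean one and converge in law to a variable of mean one, so they are uniformly integrable. By truncation they are within $o(1)$ in $L^1(\Omega)$ of $\G$-measurable variables. Hence $\E[\mathcal L^u\mid\G]-\mathcal L^u\to0$ in $L^1(\Omega)$, and $\E[\mathcal L^u\mid\G]$ has the same LAN expansion. In view of \eqref{eq:tv}, it remains to prove in each case that $\Delta_w$ is observable.

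\emph{Case (a).} We may suppose $n<\infty$. Since $\alpha\log n\to\infty$, $h$ is smaller than every power of $\ve$. Let $k=\lfloor n^{1/16}\rfloor$ and $s_j=(j/k)^+$, and put $\hat G_t=G_0(X_{s_j})$ on $(s_j,s_{j+1}]$. By \eqref{eq:basic},
\[
X_t-X_s=\OO\big(V(t-s)^{1/2}+(t-s)^{1/2}\big).
\]
Since $V(2/k)\to0$, It\^o's isometry gives
\[
\ve\Delta_0=\sum_{j<k}G_0(X_{s_j})^*(Z_{s_{j+1}}-Z_{s_j})-\int_0^1\hat G_t^*b(X_t)\,dt+o_\P(\ve).
\]
We have $L\star(X^n-X)=\OO(h^{1/8})$: use \eqref{eq:K} where the argument of $L$ is below $h^{1/2}$, and Lemma \ref{lem:T} elsewhere. Replacing $Z$ by $L\star(X^n-x_0)$ in the sum thus costs $\OO(kh^{1/8})=o(\ve)$.

For the integral, let $\ell=h^{1/2}$ and $\varrho_t=b(X^n_t)-b(X_t)$. For $t\ge\ell$ we have $\xi_{t-\ell}(t^+)-\xi_{t-\ell}(t)=\OO(h^{1/2})$ and $V(\ell+h)-V(\ell)\le h^{1/2}$. Lemma \ref{lem:key}, at the times $t$ and $t^+$, gives
\[
\E_{t-\ell}\varrho_t=\OO(\eta+h^{1/4}).
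\]
Outside a set of times of measure at most $k\ell$, the matrix $\hat G_t$ is $\F_{t-\ell}$-measurable. By Lemma \ref{lem:block}, $\int\hat G^*\varrho\,dt=\OO(\eta+h^{1/4}+k\ell)=o(\ve)$. So $\Delta_0$ is observable.

\emph{Case (b).} Here $v_\ve-V(\delta)\to0$. By \eqref{eq:basic} and \eqref{eq:zeta}, $\tilde X_t-m_t\to0$ in every $L^p(\Omega)$, uniformly in $t\ge\ve^4$. Hence $\Delta_v=\bar\Delta+o_\P(1)$, which is observable by \eqref{eq:obs}. Efficiency follows from Theorem \ref{th:eff}.

\emph{Case (c).} Since $\Lambda=0$, only $0<w<v$ remains. Then $h^{-\alpha}$ is bounded and $h\le e^{-c_1/\ve^2}$ for some $c_1>0$. Fix $\rho\in(0,1)$ and a smooth compactly supported $G:\R^d\to\R^d$. With $\chi$ as in Lemma \ref{lem:blind}, set $K_\rho(z)=K(z)(1-\chi(z/h^{1-\rho}))$ and
\[
W_t=x_0+\int_0^tK_\rho(t-s)\,dZ_s,\qquad F=\int_0^1G(W_t)^*\big(dZ_t-b(X_t)\,dt\big).
\]
Thus $F=\ve\int G(W)^*dM$. By \eqref{eq:basic},
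\[
\limsup_{\ve\to0}\sup_t\|W_t-\tilde X_t\|_p^2\le c\big(v(w/v)^{1-\rho}-w\big),
\]
which is small with $\rho$. Taking for $G$ a truncated column of $G_w$, we can therefore approximate each coordinate of $\Delta_w$ arbitrarily well in $L^2(\Omega)$ by $F/\ve$. It suffices to prove that $F/\ve$ is observable.

Let $\P_0=\mathcal E(-b(X)/\ve)\cdot\P$. Under $\P_0$ we have $Z=\ve aB^0$ for a Brownian motion $B^0$. The field $\G$ is generated by the Wiener integrals of the space $\mathcal H\subset L^2([0,1];\R^d)$ spanned by the functions $K(ih-\cdot)z$, with $i\le n$ and $z\in\R^d$. The Gaussian Poincar\'e inequality $\|F-\E F\|_p\le c_p\|\nabla F\|_p$ has a constant free of the dimension \cite[Theorem 2.2]{Pis}. Applied conditionally on $\G$, it gives
\begin{equation}\label{eq:poin}
\|F-\E^{\P_0}[F\mid\G]\|_p\le c_p\|\operatorname{dist}_{L^2}(\varphi,\mathcal H)\|_p .
\end{equation}
Here and in the next two displayed estimates the moments are under $\P_0$, and $\varphi$ is the Malliavin derivative of $F$:
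\begin{multline*}
\varphi_s=\ve a^*\Big[G(W_s)+\int_s^1K_\rho(t-s)\nabla G(W_t)^*\big(dZ_t-b(X_t)\,dt\big)\\
-\int_s^1K(t-s)\nabla b(X_t)^*G(W_t)\,dt\Big].
\end{multline*}
Since $\|K_\rho'\|_{L^2[0,1]}\le c\,h^{\rho-1}$, for $s+z\le1$ we have
\[
\varphi_s=\OO(1),\qquad \varphi_{s+z}-\varphi_s=\OO(zh^{\rho-1}+z^{1/2}).
\]
Extend $\varphi$ by zero after time $1$. Let $\ell=h^{1-\rho/2}$ and $e(s)=\ell^{-1}\int_0^\ell\varphi_{s+z}\,dz$, so that $e(1)=0$ and $\|e-\varphi\|_{L^2}=\OO(h^{\rho/4})$. The function $\mathcal De$ is obtained from $\varphi$ through the convolution kernel $\ell^{-1}(L-L(\cdot-\ell))$, whose $L^1$ norm is at most $c\,\ell^{-1/2-\alpha}\le c\,\ell^{-1/2}$. By \eqref{eq:D}, $e+T\mathcal De$ belongs to $\mathcal H$. Lemma \ref{lem:T} thus gives
\[
\operatorname{dist}_{L^2}(\varphi,\mathcal H)\le\|e-\varphi\|_{L^2}+c\,\ve^{-1}(h/\ell)^{1/2}\|\varphi\|_{L^2}=\OO(\ve^{-1}h^{\rho/4}).
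\]
Let $E$ be the event $\{|F-\E^{\P_0}[F\mid\G]|>\ve^2\}$. By \eqref{eq:poin} with arbitrarily large $p$, and since $h\le e^{-c_1/\ve^2}$, we have $e^{R/\ve^2}\P_0(E)\to0$ for every $R$. Under $\P$, $\log(d\P/d\P_0)=\OO(\ve^{-2})$. Therefore
\[
\P(E)\le e^{R/\ve^2}\P_0(E)+c/R .
\]
So $\P(E)\to0$, and $F/\ve$ is observable.
\end{proof}

\begin{remark}
Two questions remain open for state dependent $a$. We do not know whether the bound $I(w)$ is attained for $0<w<v$, since \eqref{eq:poin} uses the Gaussian structure. Nor do we know whether the condition $w\Lambda^2<1$ can be removed. It is used only for the contraction in Step 1 of Lemma \ref{lem:blind}.
\end{remark}

\section{Two examples}\label{S:ex}

Take $d=1$ and $a=1$. Then $A_q=1$, and $P_{w,q}$ is the heat kernel of variance $q-w$.

Let $b(x,\theta)=\theta\cos x$, $x_0=0$ and $\Theta=[0,\theta_{\max}]$. Then $b_q=e^{-q/2}b$ and $m^q(\theta)=m^0(e^{-q/2}\theta)$. The map $\theta\mapsto m^0(\theta)$ is injective because $b(x_0,\theta)=\theta$, and A3 holds. By Proposition \ref{prop:cons},
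\[
\hat\theta^{\,0}\xrightarrow{\ \P\ }e^{-v/2}\ts .
\]
The TFE is therefore consistent exactly when $\ve^2/\alpha\to0$. In that case $\kappa=-\ts/2$, and it has a centred normal limit exactly when $\ve/\alpha\to0$. For $v>0$ the information of the sample is
\[
I(w)=\frac{e^{-w}}2\Big(1+e^{-2(v-w)}\int_0^1\cos(2m_t)\,dt\Big).
\]
In particular $I(0)\ge(1-e^{-2v})/2$, whereas $I(v)\le e^{-v}$.

Now let $b(x,\theta)=-\theta x$. An affine drift is not changed by the flow, so the bias $v_\ve\kappa$ is absent from the Ornstein--Uhlenbeck model simulated in \cite{GY1}. The loss of information persists:
\[
I(w)=\int_0^1m_t^2\,dt+v-w .
\]
If $x_0=0$, then $m=0$ and the noiseless trajectory says nothing about $\theta$. For $v>0$, the maximum likelihood estimator from the whole path still has normalized error $\Delta_0/\int_0^1X_t^2dt$, which converges in law to $N(0,1/v)$. On the other hand $I(v)=0$. If $\log n=o(1/\alpha)$, no test based on the sample can therefore distinguish $\ts$ from $\ts+\ve u$ asymptotically.

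\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Choose $C_0$ with $aa^*\le C_0\mathrm{Id}$. Let $\tilde A$ be a H\"older continuous field of symmetric matrices on $[0,\bar v]\times\R^d$ with $c_0\mathrm{Id}\le\tilde A\le C_0\mathrm{Id}$. The linear problem
\[
\partial_qA=\tfrac12\tilde A:D^2A,\qquad A_0=aa^*,
\]
consists of uncoupled scalar equations. It has a unique bounded classical solution, which obeys the Schauder estimates \cite{Kry}. The maximum principle, applied to $z^*Az$ for $z\in\R^d$, gives $c_0\mathrm{Id}\le A\le C_0\mathrm{Id}$.

The function $A-aa^*$, extended by zero to $q<0$, solves a uniformly parabolic equation with bounded right side. By the Krylov--Safonov estimate \cite{KS}, there are $\varsigma\in(0,1)$ and $R$, independent of $\tilde A$, such that the parabolic $\varsigma$-H\"older seminorm of $A$ is at most $R$.

The symmetric fields with these ellipticity and H\"older bounds form a convex set, compact for locally uniform convergence. The map $\tilde A\mapsto A$ preserves this set. It is continuous, by the Schauder estimates and uniqueness for the linear problem. The Schauder--Tychonoff theorem provides a fixed point, and repeated use of the Schauder estimates bounds all its derivatives. The difference $\Xi$ of two solutions $A,A'$ satisfies
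\[
\partial_q\Xi=\tfrac12A:D^2\Xi+\tfrac12\Xi:D^2A',\qquad \Xi_0=0,
\]
so it vanishes by the maximum principle and Gronwall's inequality.

Finally, define $P_{w,q}f(x)=\E f(\Upsilon_{q-w})$, where $\Upsilon_0=x$ and $d\Upsilon_s=A_{q-s}^{1/2}(\Upsilon_s)\,dB_s$. The coefficient is uniformly elliptic and bounded together with its derivatives. The derivatives of the stochastic flow therefore have bounded moments, which gives the bounds on the derivatives in $x$. The Kolmogorov equations give the equation in $q$ and the bounds on the derivatives in $q$ and $w$. The composition rule is the Markov property, and the support theorem gives full support. The identity $P_{w,q}A_w=A_q$ holds because $A_{q-s}(\Upsilon_s)$ is a martingale by \eqref{eq:flow}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ALP} E. Abi Jaber, M. Larsson and S. Pulido. Affine Volterra processes. \emph{Ann. Appl. Probab.} 29 (2019).
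\bibitem{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130 (2006).
\bibitem{BM} M. A. Berger and V. J. Mizel. Volterra equations with It\^o integrals I. \emph{J. Integral Equations} 2 (1980).
\bibitem{CSZ} F. Caravenna, R. Sun and N. Zygouras. Universality in marginally relevant disordered systems. \emph{Ann. Appl. Probab.} 27 (2017).
\bibitem{CHLRS} C. Chong, M. Hoffmann, Y. Liu, M. Rosenbaum and G. Szymanski. Statistical inference for rough volatility: minimax theory. \emph{Ann. Statist.} 52 (2024).
\bibitem{DG1} A. Dunlap and C. Graham. Renormalization flow for the 2D nonlinear stochastic heat equation: pointwise statistics and universality. arXiv:2308.11850.
\bibitem{DG2} A. Dunlap and C. Graham. Edwards--Wilkinson fluctuations in subcritical 2D stochastic heat equations. arXiv:2405.09520.
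\bibitem{DGu} A. Dunlap and Y. Gu. A forward-backward SDE from the 2D nonlinear stochastic heat equation. \emph{Ann. Probab.} 50 (2022).
\bibitem{FTW} M. Fukasawa, T. Takabatake and R. Westphal. Consistent estimation for fractional stochastic volatility model under high-frequency asymptotics. \emph{Math. Finance} 32 (2022).
\bibitem{GJR} J. Gatheral, T. Jaisson and M. Rosenbaum. Volatility is rough. \emph{Quant. Finance} 18 (2018).
\bibitem{GY1} A. Gloter and N. Yoshida. Drift estimation for rough processes under small noise asymptotic: trajectory fitting method. arXiv preprint, March 2025.
\bibitem{GY2} A. Gloter and N. Yoshida. Drift estimation for rough processes under small noise asymptotic: QMLE approach. arXiv:2510.09028.
\bibitem{Ham} Y. Hamaguchi. Markovian lifting and asymptotic log-Harnack inequality for stochastic Volterra integral equations. \emph{Stochastic Process. Appl.} (2024).
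\bibitem{Kry} N. V. Krylov. \emph{Lectures on Elliptic and Parabolic Equations in H\"older Spaces}. Amer. Math. Soc., 1996.
\bibitem{KS} N. V. Krylov and M. V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. \emph{Math. USSR Izv.} 16 (1981).
\bibitem{Kut} Yu. A. Kutoyants. \emph{Identification of Dynamical Systems with Small Noise}. Kluwer, 1994.
\bibitem{Lar} C. Lar\'edo. A sufficient condition for asymptotic sufficiency of incomplete observations of a diffusion process. \emph{Ann. Statist.} 18 (1990).
\bibitem{LY} L. Le Cam and G. L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16 (1988).
\bibitem{NR} E. Neuman and M. Rosenbaum. Fractional Brownian motion with zero Hurst parameter: a rough volatility viewpoint. \emph{Electron. Commun. Probab.} 23 (2018).
\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
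\bibitem{SU} M. S{\o}rensen and M. Uchida. Small-diffusion asymptotics for discretely sampled stochastic differential equations. \emph{Bernoulli} 9 (2003).
\bibitem{Tao} R. Tao. Gaussian fluctuations of a nonlinear stochastic heat equation in dimension two. \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 12 (2024).
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Wang} Z. Wang. Existence and uniqueness of solutions to stochastic Volterra equations with singular kernels and non-Lipschitz coefficients. \emph{Statist. Probab. Lett.} 78 (2008).
\bibitem{WY} R. Wei and J. Yu. The critical disordered pinning measure. arXiv:2402.17642.
\bibitem{YGD} H. Ye, J. Gao and Y. Ding. A generalized Gronwall inequality and its application to a fractional differential equation. \emph{J. Math. Anal. Appl.} 328 (2007).
\end{thebibliography}
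\end{document}
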